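\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}

\title{Energy Ranks Forgetting in Modern Hopfield Networks\\
with Arbitrary Memories and Finite Task Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a generative model is adapted to a new task, some old samples are lost
more readily than others. Takeda, Oizumi and Karakida proposed the modern
Hopfield energy as a predictor of this loss. They proved that an orthogonal
outlier is forgotten more than the members of an equal-angular cluster under
an infinitesimal random rotation. We prove an energy ordering for arbitrary
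unit-norm memories, possibly exponentially many, and for rotations of finite
size. Among $N+1$ memories, a retrievable memory that is no more isolated than
an orthogonal outlier is forgotten less than every memory whose energy, on a
logarithmic scale, is higher by an explicit multiple of $\log N$. The
coefficient of $\log N$ is asymptotically optimal. In high dimension, an
ordering of this kind survives up to a right angle, and beyond that angle it
fails even in the cluster-plus-outlier model. For exponentially many memories
and a fixed rotation angle, we find the exact boundary of the region in which
two energies determine the order of forgetting.
\end{abstract}

\section{Introduction}

Generative models are routinely fine-tuned on one dataset after another. It is
therefore useful to know, before the task changes, which of the old samples
are at risk. Modern Hopfield networks (MHNs)~\cite{ramsauer} offer a setting
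in which this can be decided mathematically. Their energy is explicit, and for
normalized data it agrees, up to scale and an additive constant, with the
negative log-density that underlies an ideal diffusion
model~\cite{ambrogioni}.

Takeda, Oizumi and Karakida~\cite{tok} measure forgetting by the rise in this
energy at an old fixed point. Their main result \cite[Theorem~4.1]{tok}
concerns $N$ unit vectors with common overlap $c\in(0,1)$ and one outlier
orthogonal to all of them. If the inverse temperature satisfies
$\beta\gg\log N$ and the data undergo a small enough random rotation, then the
outlier, which has the higher energy, is forgotten more. The proof uses the
symmetry of the configuration and a Taylor expansion in the rotation size. The
authors leave open the case in which the number of memories grows with the
dimension and the data have a richer geometry.

Two questions follow. \emph{Does the energy rank forgetting when nothing is
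known about the geometry? How large must an energy difference be before the
ranking can be trusted?} We answer both by reducing the network to pairs of
memories. The energy of a memory records the total softmax weight of its
neighbors, but not how that weight is divided. One close neighbor gives
essentially the least protection against a rotation, and many distant
neighbors of the same total weight can give the most. The difference between
these two cases sets the resolution of the energy as a predictor.

Our contributions are the following.
\begin{itemize}
\item \textbf{Energy ordering for arbitrary memories
(Theorems~\ref{thm:law} and~\ref{thm:main}).}
We bound the forgetting of a memory from both sides in terms of its energy,
and deduce that an explicit energy gap forces the order of forgetting. The
statements are non-asymptotic, hold in every dimension and allow exponentially
many memories. Theorem~4.1 of~\cite{tok} is recovered as a special case.

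\item \textbf{The range of rotations (Theorem~\ref{thm:angle}).}
In the rotation ensemble of~\cite{tok}, with size $\eps$ and large dimension
$d$, the ordering persists for $\eps\sqrt{2d}$ below the first positive zero
$3.83\ldots$ of the Bessel function $J_1$. It is reversed just above this
value.

\item \textbf{Optimality of the gap (Theorem~\ref{thm:load}).}
The leading coefficient in our gap condition cannot be lowered. For a fixed
rotation angle we also obtain the exact criterion at exponential load.
\end{itemize}

\section{Related Work}

\paragraph{Modern Hopfield networks.}
Ramsauer et al.~\cite{ramsauer} used a contraction argument to find fixed
points near separated patterns, and Lemma~\ref{lem:fp} below is a version of
it. Lucibello and M\'ezard~\cite{lm} computed the capacity at exponential load
through the random energy model~\cite{derrida}, and Achilli et
al.~\cite{achilli} extended this analysis to data on manifolds. Schimmenti and
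Ciarchi~\cite{sc} studied bifurcations of fixed points for general Gram
matrices. These works describe the landscape of a single task.

\paragraph{Forgetting in generative models.}
The closest work is~\cite{tok}, and we know of no later strengthening of its
theorem. We take from it the definition of intrinsic forgetting, the Gaussian
rotation ensemble, and the observation that off-memory softmax weights govern
both energy and forgetting. Its first-order expansion is a sum over neighbors,
which is the infinitesimal counterpart of the sum in Theorem~\ref{thm:law}.
Balasubramanian and Kasiviswanathan~\cite{bk} quantify how training objectives
cause the collapse or drift of an old mixture component. Their comparison is
between objectives, whereas ours is between stored samples.

\paragraph{Pairwise bounds and random codes.}
Pairwise bounds are a familiar tool for the entropy of mixtures~\cite{kt} and
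for decoding errors, also at positive temperature~\cite{merhav}. Our upper
bound is in the spirit of the union bound, and our counterexamples use
Shannon's random spherical codes~\cite{shannon}. The additional difficulty
here is that forgetting is a difference of two energies, which vanishes with
the rotation. We need multiplicative bounds that remain accurate after this
cancellation.

\section{Preliminaries}

\subsection{Modern Hopfield Energy and Energy Levels}

Let $X=(x_0,\dots,x_N)$ be any family of unit vectors in $\mathbb{R}^d$.
Throughout, $d\ge2$, $N\ge2$, $\beta\ge16$ and $n=d-1$. The energy is
\[
E(\xi\mid X)=-\frac1\beta\log\sum_{j=0}^N e^{\beta x_j^\top\xi}
+\frac12\|\xi\|^2 .
\]
Define the \emph{level} $L_k$ of memory $k$ by
\begin{equation}\label{eq:level}
e^{-L_k}=\sum_{j\ne k}e^{-\ell_{kj}},\qquad
\ell_{kj}=\beta(1-x_k^\top x_j)\in[0,2\beta].
\end{equation}
Then $E(x_k\mid X)=-\frac12-\frac1\beta\log(1+e^{-L_k})$. The level is thus a
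strictly increasing function of the per-sample energy.

If $L_k\ge2\log\beta$, the energy has a unique critical point $\xi_k^*$ within
distance $1/(4\beta)$ of $x_k$, and it is a stable fixed point
(Lemma~\ref{lem:fp}). We call $k$ \emph{admissible} if
\begin{equation}\label{eq:adm}
2\log\beta\le L_k\le\beta-\log N .
\end{equation}
The right-hand side is the level of an orthogonal outlier. By Jensen's
inequality, the upper bound holds whenever the mean overlap of $x_k$ with the
other memories is nonnegative.

\subsection{Isotropic Task Shifts}

Task~1 stores $X$ and Task~2 stores $VX$, where $V$ is a random orthogonal
matrix. Following~\cite{tok}, the intrinsic forgetting of memory $k$ is
\[
\Delta E_k=\Ex_V\big[E(\xi_k^*\mid VX)-E(\xi_k^*\mid X)\big].
\]
We call the shift \emph{isotropic} if $OVO^\top$ has the law of $V$ for every
orthogonal $O$. Its cosine and angle are $T=e_1^\top Ve_1$ and
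$\Theta=\arccos T$. We use two examples.
\begin{itemize}
\item The \emph{Gaussian shift} of~\cite{tok} is $V=\exp(\eps\Omega)$, where
$\Omega=(W-W^\top)/2$ and $W$ has independent $\mathcal N(0,1)$ entries. Put
$\tau=\eps\sqrt{2d}$. Then $\Ex\Theta\le\tau/2$, and as $d\to\infty$ with
$\tau$ fixed, $T$ converges in probability to $\bar t=2J_1(\tau)/\tau$
(Lemma~\ref{lem:gauss}).
\item For even $d$, the \emph{fixed-angle shift} is
$V=t\,\Id+\sqrt{1-t^2}\,OSO^\top$. Here $S$ is a fixed antisymmetric
orthogonal matrix and $O$ is Haar distributed, so that $T=t$.
\end{itemize}

\section{Energy as a Ranking of Forgetting}

\subsection{Theoretical analysis: arbitrary memories under a finite rotation}

\paragraph{Setup.}
For $t\in[-1,1]$ write $s=\sqrt{1-t^2}$. Let $u$ be a uniform unit vector
orthogonal to $\xi_k^*$. For an isotropic shift, $V^\top\xi_k^*$ has the law of
$T\xi_k^*+\sqrt{1-T^2}\,\|\xi_k^*\|u$, with $T$ and $u$ independent. Since
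$E(\xi\mid VX)=E(V^\top\xi\mid X)$, we have
\begin{equation}\label{eq:R}
\begin{split}
\Delta E_k&=\Ex[1-T]-\Ex R_k(T),\\
R_k(t)&:=1-t-\Ex_u\big[E(t\xi_k^*+s\|\xi_k^*\|u\mid X)-E(\xi_k^*\mid X)\big].
\end{split}
\end{equation}
A network with a single memory forgets exactly $\Ex[1-T]$. We call $R_k$ the
\emph{retention}, since it is the amount saved by the other memories.

\paragraph{Retention due to one neighbor.}
Let $U$ be the first coordinate of a uniform unit vector in $\mathbb{R}^n$.
With $f(z)=\log(1+e^z)$ and $\sigma(\ell)=\sqrt{\ell(2\beta-\ell)}$, define
\begin{equation}\label{eq:psi}
\psi_t(\ell)=(1-t)\ell e^{-\ell}
+\Ex f\big(-t\ell+s\sigma(\ell)U\big)-f(-\ell).
\end{equation}
This function does not depend on $X$. For $0<t<1$, its decay in $\ell$ is
controlled by
\begin{equation}\label{eq:theta}
\theta(t)=\min_{v\ge0}\Big\{(t-v)_++\frac{v^2}{4\nu}\Big\}
=\begin{cases}t-\nu,&\nu\le t/2,\\ t^2/(4\nu),&\nu\ge t/2,\end{cases}
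\qquad \nu=\frac{\beta(1-t^2)}{d-1}.
\end{equation}
The function $\theta$ is increasing, takes values in $(0,1)$, and tends to $1$
as $t\to1$.

\begin{theorem}[Energy--forgetting law]\label{thm:law}
For every memory set, every admissible $k$ and every $t\in[-1,1]$,
\begin{equation}\label{eq:pair}
e^{-100/\beta}\,\psi_t(L_k)\ \le\ \beta R_k(t)\ \le\
e^{100/\beta}\sum_{j\ne k}\psi_t(\ell_{kj}).
\end{equation}
The upper bound needs only $L_k\ge2\log\beta$. If $0<t<1$ and
$\theta(t)L_k>6$, then
\begin{equation}\label{eq:law}
\sum_{j\ne k}\psi_t(\ell_{kj})\le N^{1-\theta(t)+6/L_k}\,\psi_t(L_k).
\end{equation}
\end{theorem}

\noindent\emph{Proof sketch.}
Concavity of the logarithm lets us merge all neighbors into one, which gives
the lower bound. For the upper bound, we view the softmax as independent
Bernoulli variables conditioned on at most one success, and apply the chain
rule for relative entropy. Integration by parts on the sphere shows that
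$\ell^{-6}e^{\theta\ell}\psi_t(\ell)$ is nonincreasing, which
gives~\eqref{eq:law}. Appendix~\ref{app:law} contains the complete proof.
\hfill$\square$

\medskip
Comparing the lower bound for one memory with the upper bound for another
leads to the main result.

\begin{theorem}[Energy ordering for arbitrary memories]\label{thm:main}
Let $a$ and $b$ be two memories of any memory set, with $a$ admissible and
$L_b\ge L_a$. Suppose that, for some $t\in(0,1)$,
\begin{equation}\label{eq:gap}
\Big(\theta(t)-\frac{300}{L_a}\Big)\big(L_b-L_a+\log N\big)\ \ge\ \log N .
\end{equation}
Then $\Delta E_b>\Delta E_a$ for
\begin{enumerate}
\item[(i)] every isotropic shift with $T\ge t$ almost surely and
$\Prb(T<1)>0$;
\item[(ii)] every Gaussian shift with $0<\tau\le4$ and
$\Ex\Theta+3\eps\sqrt{L_a}\le\arccos t$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch.}
Condition~\eqref{eq:gap} gives $R_a>R_b$ at every cosine in $[t,1)$. In
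case~(ii), smaller cosines have probability at most $e^{-9L_a}$, which is too
small to change the sign. Appendix~\ref{app:main} contains the complete proof.
\hfill$\square$

\medskip
\noindent\emph{Intuition.}
For fixed $\theta$ and large $L_a$, condition~\eqref{eq:gap} reads
\begin{equation}\label{eq:gapasym}
L_b-L_a\ \ge\ \big(1/\theta-1+o(1)\big)\log N .
\end{equation}
In the least favorable case, $a$ has one neighbor with $\ell=L_a$, while $b$
has $N$ neighbors with $\ell=L_b+\log N$. Each of the latter is weaker by a
factor of about $e^{-\theta(L_b-L_a+\log N)}$, and this has to outweigh their
number.

\subsection{Application to small rotations and to clusters}

\paragraph{Small rotations.}
Let $\Lambda(c)=2(d-1)(1-c)+\beta(1-c^2)$, as in~\cite{tok}. For every memory
set and every admissible $k$ with $L_k>6$, Theorem~\ref{thm:law} gives
\begin{equation}\label{eq:small}
\lim_{\eps\to0}\frac{4\Delta E_k}{\eps^2}
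=d-1-e^{O(\log N/L_k)}\,e^{-L_k}\Lambda(1-L_k/\beta),
\end{equation}
with an absolute implied constant (Appendix~\ref{app:small}). Hence all
admissible memories with $L_k\gg\log N$ lie asymptotically on one
energy--forgetting curve, whatever the geometry.

In the configuration of~\cite{tok}, we have $e^{-L_o}=Ne^{-\beta}$ for the
outlier and $e^{-L_{\rm cl}}=(N-1)e^{-\beta(1-c)}+e^{-\beta}$ for a cluster
member. For fixed $c$ and $\beta/\log N\to\infty$, Eq.~\eqref{eq:small} yields
\[
\lim_{\eps\to0}\frac{4(\Delta E_o-\Delta E_{\rm cl})}{\eps^2}
=(1+o(1))(N-1)e^{-\beta(1-c)}\Lambda(c).
\]
This is \cite[Theorem~4.1]{tok}, whose second term is of lower order.

\paragraph{Clusters of any shape.}
Let $x_1,\dots,x_N$ be arbitrary, for instance points on a data manifold, and
suppose that $x_0^\top x_j\le0$ for all $j\ge1$. Let $x_a$ have mean overlap at
least $c>0$ with the rest of the cluster, and assume $L_a\ge2\log\beta$. Then
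$L_0\ge\beta-\log N$, while Jensen's inequality gives
$L_a\le\beta(1-c)-\log(N-1)$. Thus $L_0-L_a\ge\beta c-\log2$. Now take
$\beta=\lambda d$ and $N\le e^{\alpha d}$. For large $d$,
Theorem~\ref{thm:main} applies to the outlier and every such $x_a$ as soon as
$\lambda c>(1/\theta-1)\alpha$, where $\theta$ is computed with
$\nu=\lambda(1-t^2)$.

\section{Limits of Energy-Based Ranking}

\subsection{Theoretical analysis: large rotations}

Part~(ii) of Theorem~\ref{thm:main} requires $\eps\sqrt{L_a}$ to be bounded.
At the cost of a larger constant in the gap, this restriction can be removed.
What matters is then the sign of the limiting cosine.

\begin{theorem}[The right-angle threshold]\label{thm:angle}
Fix $\tau>0$ and consider the Gaussian shift with $\eps=\tau/\sqrt{2d}$.
\begin{enumerate}
\item[(i)] If $J_1(\tau)>0$, there is $K=K(\tau)$ with the following property.
For all $d\ge K$, all $\beta$ and every memory set, $\Delta E_b>\Delta E_a$
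whenever $a$ is admissible and
\[
L_a\ge K(1+\beta/d),\qquad L_b-L_a\ge K(1+\beta/d)\log N .
\]
\item[(ii)] If $J_1(\tau)<0$, no such $K$ exists. For the equal-angular
cluster with an orthogonal outlier, with $N$ and $c\in(0,1)$ fixed,
\[
\lim_{\beta\to\infty}\lim_{d\to\infty}
\beta\,(\Delta E_o-\Delta E_{\rm cl})=-\log N .
\]
\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch.}
For~(i), Gaussian isoperimetry shows that cosines below a small constant $t_0$
are much rarer than cosines in $(t_0,2t_0]$. The gain on the second event
covers the loss on the first. For~(ii), a state rotated past a right angle is
supported mainly by the memories that were orthogonal to it. The outlier has
$N$ of these, and a cluster member has one. See Appendix~\ref{app:angle}.
\hfill$\square$

\subsection{Theoretical analysis: exponentially many memories}

Let $\beta=\lambda d$ with $\lambda>0$ fixed and $d\to\infty$. In this
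subsection $\theta(t)$ is computed with $\nu=\lambda(1-t^2)$. For
$g\in(0,2]$ define
\[
I_t(g)=\min_{0\le v<1}\Big\{\lambda\big(tg-sv\sqrt{g(2-g)}\big)_+
-\tfrac12\log(1-v^2)\Big\}.
\]

\begin{theorem}[Exact criterion and optimality of the gap]\label{thm:load}
Fix $t\in(0,1)$.
\begin{enumerate}
\item[(i)] Take the fixed-angle shift with cosine $t$. Let $\alpha>0$ and
$0<g_a<g_b<1-\alpha/\lambda$. Consider sequences of memory sets with
$N\le e^{\alpha d}$, $L_a/\beta\to g_a$ and $L_b/\beta\to g_b$. If
\begin{equation}\label{eq:crit}
I_t(g_b+\alpha/\lambda)-I_t(g_a)>\alpha,
\end{equation}
then every such sequence has $\Delta E_b>\Delta E_a$ for large $d$. If the
opposite strict inequality holds, then some such sequence has
$\Delta E_b<\Delta E_a$ for large $d$.
\item[(ii)] Take either that shift or a Gaussian shift with fixed $\tau$ and
$\bar t=t$. Let $0<\kappa<1/\theta(t)-1$. For every sufficiently small $h>0$,
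there are memory sets with $L_a/\beta\to h$ such that, for large $d$, memory
$a$ is admissible and
\[
L_b-L_a\ge\kappa\log N,\qquad\text{but}\qquad \Delta E_b<\Delta E_a .
\]
\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch.}
Laplace's method gives $\psi_t(g\beta)=e^{-dI_t(g)+o(d)}$. On the exponential
scale, one neighbor attains the lower bound in~\eqref{eq:pair}. Independent
random neighbors at a common distance attain the upper bound when it is
exponentially small. See Appendix~\ref{app:load}.\hfill$\square$

\medskip
Part~(ii) shows that higher energy alone does not imply more forgetting, and
that the coefficient $1/\theta-1$ in~\eqref{eq:gapasym} is optimal for every
$t$ and $\lambda$. This includes the Gaussian shift for every $\tau$ below the
first positive zero of $J_1$. Indeed, for large $d$ and small $L_a/d$,
Theorem~\ref{thm:main}(ii) allows $t$ arbitrarily close to $\bar t$.

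\section{Conclusion and Limitations}

The link between Hopfield energy and forgetting does not depend on a symmetric
configuration, a small number of memories or an infinitesimal task change. The
energy ranks forgetting up to a resolution of $(1/\theta-1)\log N$ in the
level, and no smaller coefficient is valid for all memory sets.

\paragraph{Limitations.}
(i) Retrieval regime. Condition~\eqref{eq:adm} excludes clusters whose members
have merged into one fixed point. As in~\cite{tok}, we compare averages over
rotations, and their difference can be exponentially small.
(ii) Constants. We have not optimized the numerical constants, and
Theorem~\ref{thm:main} has content only for $\beta>300$. The full
boundary~\eqref{eq:crit} is proved only for the fixed-angle shift.
(iii) Scope. We treat isotropic rotations of the exact energy. We make no
claim about trained score networks or replay, and we report no experiments.

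\newpage
\appendix
\part*{Appendices}

\section{Fixed points and the Gaussian shift}

\subsection{Localization of the fixed points}

Write $p_j(\xi)\propto e^{\beta x_j^\top\xi}$ for the softmax weights. The
critical points of $E$ are the fixed points of $\xi\mapsto\sum_jp_j(\xi)x_j$.
The Jacobian of this map is $\beta\,\mathrm{Cov}_p(x)$, and
$\nabla^2E=\Id-\beta\,\mathrm{Cov}_p(x)$.

\begin{lemma}\label{lem:fp}
If $L_k\ge2\log\beta$, the ball $\|\xi-x_k\|\le1/(4\beta)$ contains exactly one
fixed point $\xi_k^*$. It is a strict local minimum, and
\begin{equation}\label{eq:crude}
\|\xi_k^*-x_k\|\le4e^{-L_k},\qquad 0\le R_k(t)\le\min\{\beta(1-t),4\}.
\end{equation}
\end{lemma}

\begin{proof}
On the ball, $p_j\le e^{\beta(x_j-x_k)^\top\xi}\le2e^{-\ell_{kj}}$. The image
of $\xi$ therefore lies within distance
$2\sum_{j\ne k}p_j\le4e^{-L_k}\le1/(4\beta)$ of $x_k$. The Jacobian has norm at
most $\beta\sum_jp_j\|x_j-x_k\|^2\le8\beta e^{-L_k}\le1/2$. The contraction
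principle gives the claims about $\xi_k^*$.

Let $y=t\xi_k^*+s\|\xi_k^*\|u$. Since $\|\xi_k^*\|\le1$, we have
$\frac12\|y-\xi_k^*\|^2\le1-t$. The bounds
$(1-\beta)\Id\preceq\nabla^2E\preceq\Id$ hold everywhere, so Taylor's formula
gives $0\le R_k(t)\le\beta(1-t)$. Finally, $\|y\|=\|\xi_k^*\|$ and the first
term of $E$ is $1$-Lipschitz. The two energies thus differ by at most $2$, and
$R_k(t)\le4$.
\end{proof}

\subsection{The angle of the Gaussian shift}

We use three standard results. Let $H$ be an $r$-Lipschitz function of a
standard Gaussian vector, and let $\Phi$ be the standard normal distribution
function. For $v>0$, Gaussian concentration~\cite[Theorem~5.6]{blm} and
Gaussian isoperimetry~\cite{borell} give
\begin{gather}
\Prb(H>\Ex H+v)\le e^{-v^2/(2r^2)},\label{eq:conc}\\
\Phi^{-1}\big(\Prb(H\le x+v)\big)\ge\Phi^{-1}\big(\Prb(H\le x)\big)+v/r .
\label{eq:iso}
\end{gather}
The third is the semicircle law~\cite[Theorem~2.5]{bs}. If a Hermitian
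$d\times d$ matrix has zero diagonal and i.i.d.\ centered entries of variance
one above it, then the empirical distribution of its eigenvalues divided by
$\sqrt d$ converges almost surely to the semicircle law on $[-2,2]$.

\begin{lemma}\label{lem:gauss}
The Gaussian shift has the following properties.
\begin{enumerate}
\item[(a)] $\Theta$ and $T$ are $(\eps/\sqrt2)$-Lipschitz functions of $W$, and
$\Ex\Theta\le\tau/2$.
\item[(b)] For fixed $\tau$ and $d\to\infty$, $T\to\bar t=2J_1(\tau)/\tau$ in
probability.
\item[(c)] If $\tau\le4$, then $(\Ex[(1-T)^2])^{1/2}\le6\,\Ex[1-T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Move $\Omega$ linearly to $\Omega'$ in unit time. By Duhamel's formula,
$e^{\eps\Omega}e_1$ moves on the sphere with speed at most
$\eps\|\Omega-\Omega'\|_{\rm op}$. The nonzero singular values of an
antisymmetric matrix come in pairs, so
$\|\Omega-\Omega'\|_{\rm op}\le\|W-W'\|_F/\sqrt2$. This gives the Lipschitz
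bounds. The path $v\mapsto e^{v\eps\Omega}e_1$, $0\le v\le1$, has length
$\eps\|\Omega e_1\|$, and $\|\Omega e_1\|^2\sim\frac12\chi^2_n$. Hence
$\Ex\Theta\le\eps\sqrt{n/2}\le\tau/2$.

(b) By isotropy, $\Ex T=\Ex\operatorname{tr}V/d$. The spectrum of
$i\eps\Omega$ tends to the semicircle law on $[-\tau,\tau]$, under which the
cosine has mean $2J_1(\tau)/\tau$. Now apply~\eqref{eq:conc} to $\pm T$.

(c) We have $T=e_1^\top\cos(\eps(\Omega^\top\Omega)^{1/2})e_1$, and therefore
\begin{equation}\label{eq:cos}
\frac{\eps^2}2\|\Omega e_1\|^2-\frac{\eps^4}{24}\|\Omega^2e_1\|^2
\le1-T\le\frac{\eps^2}2\|\Omega e_1\|^2 .
\end{equation}
Conditioning on the first column gives
$\Ex\|\Omega^2e_1\|^2=\frac14n(n+2)+\frac14n(n-1)\le nd/2$. Thus
$\Ex[1-T]\ge\frac14\eps^2n(1-\tau^2/24)\ge\eps^2n/12$. The upper bound
in~\eqref{eq:cos} gives $(\Ex[(1-T)^2])^{1/2}\le\sqrt3\,\eps^2n/4$.
\end{proof}

\section{Full derivation of Theorem~\ref{thm:law}}\label{app:law}

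Subsection~\ref{app:stab} shows that the contribution of one neighbor is
stable under perturbation, and Subsection~\ref{app:decay} bounds its decay.
Subsection~\ref{app:pairs} reduces the network to these contributions. All
terms in~\eqref{eq:pair} vanish at $t=1$, so we assume $t<1$.

\subsection{Stability of the pair function}\label{app:stab}

For $\ell>0$ and $\sigma\ge0$, let
$G(\ell,\sigma)=\Ex f(-t\ell+s\sigma U)-f(-\ell)$. Since $U$ is symmetric,
$G=G_1+G_2$, where
\[
G_1=f(-t\ell)-f(-\ell)=\int_t^1\ell f'(-v\ell)\,dv,\qquad
G_2=\Ex B(t\ell,s\sigma U),
\]
and $B(z,w)=\frac12[f(-z+w)+f(-z-w)]-f(-z)$. Multiplying out gives
\begin{equation}\label{eq:B}
B(z,w)=\frac12\log\frac{\cosh z+\cosh w}{\cosh z+1}=\frac12\log(1+\rho),
\qquad \rho=\frac{\sinh^2(w/2)}{\cosh^2(z/2)} .
\end{equation}
Put $m=\rho/(2(1+\rho))$. With subscripts on $B$ denoting partial derivatives,
\begin{equation}\label{eq:Bder}
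\begin{gathered}
B_z=-m\tanh(z/2),\qquad 0\le wB_w=mw\coth(w/2)\le m(|w|+2),\\
(1-\rho)B\le m\le\min\{B,\tfrac12\}.
\end{gathered}
\end{equation}
For $z\ge0$, Eq.~\eqref{eq:B} also gives
\begin{equation}\label{eq:Bsize}
\rho\le e^{|w|-z},\qquad 2B\ge|w|-z-\log4 .
\end{equation}
Thus $\psi_t(\ell)$ is the sum of three nonnegative terms,
$(1-t)\ell e^{-\ell}$, $G_1$ and $G_2$, with $\sigma=\sigma(\ell)$. Each of
them is nonincreasing in $t$ on $[0,1]$.

\begin{lemma}\label{lem:stab}
Let $t\in[-1,1)$. For $\ell\ge1$ and $\sigma\ge0$, we have
$|\partial_\ell G|\le2G$ and $0\le\partial_\sigma G\le8G$. Moreover,
$e^\ell\psi_t(\ell)$ is nondecreasing on $(0,\beta]$.
\end{lemma}

\begin{proof}
The integrand of $G_1$ satisfies
\begin{equation}\label{eq:G1}
\partial_\ell\log\big[\ell f'(-v\ell)\big]=1/\ell-v\big(1-f'(-v\ell)\big).
\end{equation}
This is always at least $-1$, and it is at most $2$ when $\ell\ge1$. Also
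$|\partial_\ell G_2|\le G_2$ and $\partial_\sigma G\ge0$ by~\eqref{eq:Bder}.
These facts give the bound on $\partial_\ell G$. They also give the last
claim, because $\sigma(\ell)$ increases on $(0,\beta]$.

If $\sigma\ge1$, Eq.~\eqref{eq:Bder} gives
$\partial_\sigma G\le(1+2/\sigma)G_2\le3G$. Suppose that $\sigma\le1$, and put
$z=t\ell$. We use $0\le f''\le f'$, which also shows that $\log f'$ is
$1$-Lipschitz. For $|w|\le1$ it gives $|B_w|\le e|w|f'(-z)$, so that
$\partial_\sigma G\le es^2f'(-z)$. Since $\ell-z\ge1-t$, we also have
\[
G_1\ge\int_{-z-(1-t)}^{-z}f'\ \ge\ (1-t)e^{-(1-t)}f'(-z).
\]
Hence $\partial_\sigma G\le e(1+t)e^{1-t}G_1\le e^2G_1\le8G$.
\end{proof}

\subsection{Decay of the pair function}\label{app:decay}

\begin{lemma}\label{lem:decay}
For $0<t<1$ and $0<\ell<2\beta$, we have
$-\ell\psi_t'(\ell)\ge(\theta(t)\ell-6)\psi_t(\ell)$.
\end{lemma}

\begin{proof}
We check the inequality for each of the three terms of $\psi_t$. The operation
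$-\ell\,\partial_\ell\log$ sends the first term to $\ell-1$.
By~\eqref{eq:G1} and $xf'(-x)\le1$, it sends the integrand of $G_1$ to at least
$t\ell-2$. Both values are at least $\theta\ell-6$.

It remains to treat $g(\ell)=\Ex B(z,w)$, where $z=t\ell$ and
$w=s\sigma(\ell)U$. Since
$\ell\sigma'/\sigma=(\beta-\ell)/(2\beta-\ell)\le\frac12$ and $wB_w\ge0$,
\begin{equation}\label{eq:split}
-\ell g'(\ell)\ge\Ex[-zB_z-wB_w]+\tfrac12\Ex[wB_w].
\end{equation}

\emph{First term.} By~\eqref{eq:Bder} and $z\tanh(z/2)\ge z-1$,
\[
-zB_z-wB_w\ge m(z-|w|)-3B .
\]
If $|w|\le z$, then~\eqref{eq:Bder} and~\eqref{eq:Bsize} give
\[
m(z-|w|)\ge B(1-e^{|w|-z})(z-|w|)\ge B(z-|w|-1).
\]
If $|w|>z$, they give $m(|w|-z)\le m(2B+\log4)\le(1+\log4)B$. In both cases,
\begin{equation}\label{eq:first}
-zB_z-wB_w\ge\big((z-|w|)_+-\tfrac{11}2\big)B .
\end{equation}

\emph{Second term.} We use the spherical form of Stein's integration by parts.
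For $n\ge2$, the density of $U$ is proportional to $(1-v^2)^{(n-3)/2}$, and
\[
\frac{d}{dv}\big[v(1-v^2)^{(n-1)/2}\big]=(1-nv^2)(1-v^2)^{(n-3)/2}.
\]
Hence $\Ex[(nU^2-1)\phi(U)]=\Ex[(1-U^2)U\phi'(U)]$ for smooth $\phi$. This also
holds for $n=1$, where both sides vanish. Take $\phi(v)=B(z,s\sigma v)$, for
which $v\phi'(v)\ge0$. We obtain
\begin{equation}\label{eq:second}
\Ex[wB_w]\ge\Ex[(nU^2-1)B].
\end{equation}

Combining~\eqref{eq:split}--\eqref{eq:second} gives
\[
-\ell g'(\ell)\ge\Ex\big[\big((t\ell-|w|)_++\tfrac n2U^2-6\big)B\big].
\]
Put $v=|w|/\ell$. Since $\sigma^2\le2\beta\ell$, we have
$\frac n2U^2\ge\ell v^2/(4\nu)$. By~\eqref{eq:theta}, the factor multiplying
$B$ is therefore at least $\theta\ell-6$.
\end{proof}

Let $0<t_0\le t<1$ and $0<L\le L_k$, and suppose that
$\gamma=\theta(t_0)-6/L>0$. Every $\ell_{kj}$ with $j\ne k$ is at least $L$, so
the lemma gives $\psi_t(\ell_{kj})\le e^{-\gamma(\ell_{kj}-L)}\psi_t(L)$. By
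H\"older's inequality,
$\sum_{j\ne k}e^{-\gamma\ell_{kj}}\le N^{1-\gamma}e^{-\gamma L_k}$. Therefore
\begin{equation}\label{eq:holder}
\sum_{j\ne k}\psi_t(\ell_{kj})\le N^{1-\gamma}e^{-\gamma(L_k-L)}\psi_t(L).
\end{equation}
The choice $L=L_k$, $t_0=t$ proves~\eqref{eq:law}.

\subsection{Reduction to pairs}\label{app:pairs}

Write $\xi=\xi_k^*$, $L=L_k$, $\ell_j=\ell_{kj}$ and $\sigma_j=\sigma(\ell_j)$.
All sums run over $j\ne k$. Define
\[
\hat\ell_j=\beta(x_k-x_j)^\top\xi,\qquad
\hat\sigma_j=\beta\|\xi\wedge(x_j-x_k)\|,\qquad
q_j=e^{-\hat\ell_j},\qquad Q=\sum_jq_j=e^{-\hat L},
\]
where $\|x\wedge y\|$ is the area of the parallelogram spanned by $x$ and $y$.
The first two quantities are $2\beta$-Lipschitz in $\xi$, and they equal
$\ell_j$ and $\sigma_j$ at $\xi=x_k$. By~\eqref{eq:crude},
\begin{equation}\label{eq:pert}
|\hat\ell_j-\ell_j|,\ |\hat\sigma_j-\sigma_j|,\ |\hat L-L|
\le8/\beta\le1/2,\qquad Q\le1/\beta .
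\end{equation}
All of $\ell_j,\hat\ell_j,L,\hat L$ exceed $1$. By Lemma~\ref{lem:stab},
removing the hats from both arguments of $G$ changes it by a factor between
$e^{-80/\beta}$ and $e^{80/\beta}$.

\paragraph{Exact identity.}
For $y=t\xi+s\|\xi\|u$ we have
$\beta(x_j-x_k)^\top y=-t\hat\ell_j+s\hat\sigma_jU_j$, where each $U_j$ has the
law of $U$. The $U_j$ may be dependent. Put
$Y_j=(1-t)\hat\ell_j+s\hat\sigma_jU_j$ and $p_j=q_j/(1+Q)$. Factor the $k$th
term out of the log-sum-exp. Using $\Ex y=t\xi$ and the fixed-point relation
$\beta(1-x_k^\top\xi)=\sum_jp_j\ell_j$, we get
\begin{equation}\label{eq:exact}
\beta R_k(t)=(1-t)\sum_jp_j\ell_j+A,\qquad
A=\Ex\log\frac{1+\sum_jq_je^{Y_j}}{1+Q}.
\end{equation}

\paragraph{Upper bound.}
Fix $(Y_j)$. Let $P$ and $P'$ be the laws of independent Bernoulli variables
with odds $q_j$ and $q_je^{Y_j}$, respectively. Let $\mathcal E$ be the event
of at most one success, and put $\pi_j=q_j/(1+q_j)$. Then
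\begin{align*}
\KL(P\|P')&=\sum_j\Big[\log\frac{1+q_je^{Y_j}}{1+q_j}-\pi_jY_j\Big],\\
\KL\big(P(\cdot\mid\mathcal E)\,\|\,P'(\cdot\mid\mathcal E)\big)
&=\log\frac{1+\sum_jq_je^{Y_j}}{1+Q}-\sum_jp_jY_j .
\end{align*}
By the chain rule for relative entropy, the first quantity is at least
$P(\mathcal E)$ times the second. Also
$P(\mathcal E)\ge\prod_j(1+q_j)^{-1}\ge e^{-Q}$. Taking expectations gives
\[
A\le e^Q\sum_jG(\hat\ell_j,\hat\sigma_j)+\sum_j(p_j-e^Q\pi_j)\Ex Y_j
\le e^{81/\beta}\sum_jG(\ell_j,\sigma_j),
\]
because $p_j\le\pi_j$ and $\Ex Y_j\ge0$. Together with
$p_j\le e^{8/\beta}e^{-\ell_j}$, this proves the upper bound
in~\eqref{eq:pair}.

\paragraph{Lower bound.}
Since $\ell_j\ge L$, we have
$\sum_jp_j\ell_j\ge LQ/(1+Q)\ge e^{-9/\beta}Le^{-L}$. Let $\omega_j=q_j/Q$.
Concavity of the logarithm and $\hat\ell_j\ge\hat L$ give
\[
A\ge\sum_j\omega_j\,\Ex\log\frac{1+Qe^{Y_j}}{1+Q}
\ge\sum_j\omega_jG(\hat L,\hat\sigma_j)
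\ge e^{-80/\beta}\sum_j\omega_jG(L,\sigma_j).
\]
Put $h_j=(\ell_j-\beta)_+$. If $h_j=0$, then $L\le\ell_j\le\beta$ and hence
$\sigma_j\ge\sigma(L)$. If $h_j>0$, then
$\sigma_j=(\beta^2-h_j^2)^{1/2}\ge\sigma(L)-h_j^2/\beta$. In the latter case,
\eqref{eq:pert} and $L\le\beta-\log N$ also give $\omega_j\le e^{1-h_j}/N$.
Consequently
\[
\sum_j\omega_jh_j^2\le\max_{h\ge0}h^2e^{1-h}=4/e<3/2 .
\]
Lemma~\ref{lem:stab} and Jensen's inequality now yield
\[
\sum_j\omega_jG(L,\sigma_j)\ge G(L,\sigma(L))\sum_j\omega_je^{-8h_j^2/\beta}
\ge e^{-12/\beta}G(L,\sigma(L)).
\]
Substituting into~\eqref{eq:exact} proves the lower bound and completes the
proof of Theorem~\ref{thm:law}.\hfill$\square$

\subsection{The small-rotation limit}\label{app:small}

By Taylor's formula at the critical point $\xi_k^*$, the ratio $R_k(t)/(1-t)$
has a limit $r_k$ as $t\to1$. By~\eqref{eq:crude}, it is bounded by $\beta$.
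Dominated convergence and~\eqref{eq:cos} give
$4\Delta E_k/\eps^2\to n(1-r_k)$. Since $\Ex U^2=1/n$,
\[
\lim_{t\to1}\frac{\psi_t(L)}{1-t}
=Le^{-L}+Lf'(-L)+\frac{\sigma(L)^2}nf''(-L)
=\big(1+O(e^{-L})\big)\frac\beta n\,e^{-L}\Lambda(1-L/\beta).
\]
Now divide~\eqref{eq:pair} and~\eqref{eq:law} by $1-t$ and let $t\to1$. The
factors $e^{\pm100/\beta}$, $N^{6/L_k}$ and $1+O(e^{-L_k})$ are all
$e^{O(\log N/L_k)}$. This proves~\eqref{eq:small}.

\section{Full derivation of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Comparison at a fixed cosine.}
Condition~\eqref{eq:gap} forces $\theta(t)>300/L_a$, so $\beta>L_a>300$. Put
$\gamma=\theta(t)-6/L_a$ and $D=L_b-L_a+\log N\ge\log2$. By~\eqref{eq:gap},
\[
N^{1-\gamma}e^{-\gamma(L_b-L_a)}=Ne^{-\gamma D}\le e^{-294D/L_a}
\le e^{-203/\beta}.
\]
Apply the lower bound in~\eqref{eq:pair} to $a$. Apply the upper bound and
\eqref{eq:holder}, with $L=L_a$, to $b$. For every $t'\in[t,1]$ we obtain
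\begin{equation}\label{eq:gain}
R_a(t')-R_b(t')\ge\frac{e^{-100/\beta}-e^{-103/\beta}}\beta\,\psi_{t'}(L_a)
\ge\frac{\psi_{t'}(L_a)}{\beta^2}\ge(1-t')e^{-2L_a}.
\end{equation}
The last step uses the first term of~\eqref{eq:psi} and $\beta^2\le e^{L_a}$.
Since $\Delta E_b-\Delta E_a=\Ex[R_a(T)-R_b(T)]$, part~(i) follows.

\paragraph{Rotation average.}
For part~(ii), let $\mu=\Ex[1-T]>0$. Lemma~\ref{lem:gauss}(a)
and~\eqref{eq:conc}, applied to $\Theta$, give $\Prb(T<t)\le e^{-9L_a}$. By
the Cauchy--Schwarz inequality and Lemma~\ref{lem:gauss}(c),
\[
\Ex\big[(1-T)\mathbf 1_{T<t}\big]\le6\mu e^{-9L_a/2}\le\mu/2 .
\]
On $\{T<t\}$, Eq.~\eqref{eq:crude} gives
$R_a(T)-R_b(T)\ge-\beta(1-T)\ge-e^{L_a/2}(1-T)$. Using~\eqref{eq:gain} on the
complement, we conclude that
\[
\Delta E_b-\Delta E_a\ge\tfrac12\mu e^{-2L_a}-6\mu e^{-4L_a}>0 .
\]
This proves Theorem~\ref{thm:main}.\hfill$\square$

\section{Full derivation of Theorem~\ref{thm:angle}}\label{app:angle}

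\subsection{Positive limiting cosine}

Let $t_0=\min\{1/20,\ \bar t/8,\ \bar t/(80\tau^2)\}$. Below, $K$ is taken
sufficiently large in terms of $\tau$ only. Note that $\beta\ge L_a\ge K$.

\paragraph{Cosines above $t_0$.}
By~\eqref{eq:theta}, $\theta(t_0)\ge c_1/(1+\beta/d)$ for some
$c_1=c_1(\tau)>0$. Hence $\gamma=\theta(t_0)-6/L_a\ge\theta(t_0)/2$, and
$N^{1-\gamma}e^{-\gamma(L_b-L_a)}\le N^{1-c_1K/2}\le1/8$.
Eqs.~\eqref{eq:pair} and~\eqref{eq:holder} give
\begin{equation}\label{eq:half}
R_a(t)-R_b(t)\ge\frac{\psi_t(L_a)}{2\beta}\qquad(t_0\le t\le1).
\end{equation}

\paragraph{Gain between $t_0$ and $2t_0$.}
Let $t\in[t_0,2t_0]$ and $\sigma=\sigma(L_a)$. Then $s\ge1/2$ and
$\sigma\ge\sqrt{\beta L_a}\ge\max\{L_a,\beta/\sqrt d\}$. When $|U|\ge8t_0$,
Eq.~\eqref{eq:Bsize} gives
\[
2B(tL_a,s\sigma U)\ge4t_0\sigma-2t_0\sigma-\log4\ge t_0\sigma .
\]
The density of $U$ shows that
$\Prb(|U|\ge8t_0)=(1-64t_0^2)^{d/2}e^{o(d)}$. Since $t_0\le1/20$, we have
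$-\frac12\log(1-64t_0^2)<40t_0^2$. Thus, for $d\ge K$,
\[
R_a(t)-R_b(t)\ge\frac{t_0}{4\sqrt d}\,\Prb(|U|\ge8t_0)\ge e^{-40t_0^2d}.
\]

\paragraph{Loss below $t_0$.}
Let $F(x)=\Prb(T\le x)$ and $r=\eps/\sqrt2=\tau/(2\sqrt d)$. By
Lemma~\ref{lem:gauss}(b), $F(\bar t/2)\le1/2$ for $d\ge K$. If $F(2t_0)=0$,
then~\eqref{eq:half} already proves the claim. Otherwise write
$F(2t_0)=\Phi(-z)$. Two applications of~\eqref{eq:iso} give
$z\ge\bar t/(4r)$ and
\[
F(t_0)\le\Phi(-z-t_0/r)\le e^{-zt_0/r}\Phi(-z)
\le e^{-\bar t\,t_0d/\tau^2}F(2t_0)\le e^{-80t_0^2d}F(2t_0).
\]
By~\eqref{eq:crude}, $R_a-R_b\ge-4$ everywhere. The event $\{T\le2t_0\}$
therefore contributes at least
\[
F(2t_0)\big[(1-e^{-80t_0^2d})e^{-40t_0^2d}-4e^{-80t_0^2d}\big]\ge0
\]
to $\Delta E_b-\Delta E_a$. Its complement contributes a positive amount
by~\eqref{eq:half}. This proves part~(i).

\subsection{Negative limiting cosine}

Let $\Gamma(\xi)=\log\sum_je^{\beta x_j^\top\xi}$, and fix $N$, $c$ and a large
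$\beta$. The overlaps $x_j^\top\xi_k^*$ depend only on the Gram matrix, and so
not on $d$. As $d\to\infty$, we have $T\to\bar t$ and $U\to0$ in probability.
Bounded convergence gives
$\beta\Delta E_k\to\Gamma(\xi_k^*)-\Gamma(\bar t\,\xi_k^*)$.

Now let $\beta\to\infty$. By~\eqref{eq:crude}, replacing $\xi_k^*$ by $x_k$
causes an error $O(\beta e^{-L_k})=o(1)$. For every memory,
$\Gamma(x_k)=\beta+o(1)$. Since $\bar t<0$,
\[
\Gamma(\bar t\,x_o)=\log(N+e^{\beta\bar t})\to\log N,\qquad
\Gamma(\bar t\,x_{\rm cl})
=\log\big(1+(N-1)e^{\beta\bar tc}+e^{\beta\bar t}\big)\to0 .
\]
This gives the stated limit. For any $K$, the pair $a={\rm cl}$, $b=o$
satisfies the hypotheses of part~(i) once $\beta$ is large and $d\ge\beta$.
Hence no $K$ has the property in part~(i).\hfill$\square$

\section{Full derivation of Theorem~\ref{thm:load}}\label{app:load}

We first compute the exponent of the pair function and prove the sufficiency
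of~\eqref{eq:crit}. We then give one construction that yields both negative
statements.

\subsection{Exponent of the pair function}

Let $\ell/\beta\to g\in(0,2]$ and $Z=-t\ell+s\sigma(\ell)U$. The density of $U$
is $(1-v^2)^{(d-4)/2}$ times a factor of order $\sqrt d$. Laplace's method
gives
\begin{equation}\label{eq:laplace}
\Ex\min\{1,e^Z\}=e^{-dI_t(g)+o(d)},\qquad \psi_t(\ell)=e^{-dI_t(g)+o(d)} .
\end{equation}
For the second formula, note that $f(Z)/\min\{1,e^Z\}$ lies between $1/2$ and
$1+3\beta$. The other terms of~\eqref{eq:psi} are $O(\beta e^{-\ell})$, which
is negligible because $I_t(g)\le\lambda tg<\lambda g$.

The function $I_t$ is continuous and nonnegative. Lemma~\ref{lem:decay}
and~\eqref{eq:laplace} give $I_t(g')-I_t(g)\ge\lambda\theta(t)(g'-g)$ for
$g'>g$. Thus $I_t$ is strictly increasing and $I_t(g)\ge\lambda\theta(t)g$. Let
$v_*$ be the minimizer in~\eqref{eq:theta}. Taking $v=v_*\sqrt{g/2}/s$ in the
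definition of $I_t$ gives a matching upper bound for small $g$. Hence
\begin{equation}\label{eq:slope}
I_t(g)=(\lambda\theta(t)+o(1))\,g\qquad(g\to0).
\end{equation}

\subsection{Sufficiency of the criterion}

For large $d$, memory $a$ is admissible and $\ell_*=L_b+\alpha d\le\beta$. If
$\ell\le\ell_*$, Lemma~\ref{lem:stab} gives
$\psi_t(\ell)\le e^{\ell_*-\ell}\psi_t(\ell_*)$. If $\ell>\ell_*$,
Lemma~\ref{lem:decay} gives $\psi_t(\ell)\le\psi_t(\ell_*)$. Therefore
\[
\sum_{j\ne b}\psi_t(\ell_{bj})\le(e^{\ell_*-L_b}+N)\psi_t(\ell_*)
\le2e^{\alpha d}\psi_t(\ell_*).
\]
By~\eqref{eq:pair} and~\eqref{eq:laplace},
\[
R_b(t)\le e^{-d(I_t(g_b+\alpha/\lambda)-\alpha)+o(d)},\qquad
R_a(t)\ge e^{-dI_t(g_a)+o(d)} .
\]
Under~\eqref{eq:crit}, we get $R_a(t)>R_b(t)$ for large $d$, as required.

\subsection{A configuration that reverses the order}

\begin{lemma}\label{lem:rev}
Let $0<t_-\le t_+<1$ and $c_0>0$. Consider isotropic shifts with
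$\Prb(t_-\le T\le t_+)\to1$ and $\Prb(T<t_-)\le e^{-c_0d}$ for large $d$. Let
$0<g_a<g_b$, $\alpha'>0$ and $g=g_b+\alpha'/\lambda<1$. Suppose that
\begin{equation}\label{eq:rev}
\iota:=\big(I_{t_+}(g)-\alpha'\big)_+
<\iota':=\min\big\{I_{t_-}(g_a),\ I_{t_-}(2-g)-\alpha',\ c_0\big\}.
\end{equation}
Then there are memory sets with $N=\lfloor e^{\alpha'd}\rfloor$,
$L_a/\beta\to g_a$ and $L_b/\beta\to g_b$, for which $\Delta E_b<\Delta E_a$
when $d$ is large.
\end{lemma}

\begin{proof}
Take $x_b=e_1$ and $x_a=-e_1$. Add one memory at overlap $1-g_a$ with $x_a$.
Draw the remaining $M=N-2$ memories independently and uniformly from the unit
vectors at overlap $1-g$ with $x_b$. The two levels are deterministic:
\[
e^{-L_a}=e^{-\beta g_a}+Me^{-\beta(2-g)}+e^{-2\beta},\qquad
e^{-L_b}=Me^{-\beta g}+e^{-\beta(2-g_a)}+e^{-2\beta}.
\]
In each sum the first term dominates, so the levels have the stated limits.

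For memory $a$, use the upper bound in~\eqref{eq:pair} and the monotonicity of
$\psi_t$ in $t$ on $\{T\ge t_-\}$. Use~\eqref{eq:crude} on the complement. For
every realization of the memories,
\[
\Ex R_a(T)\le\psi_{t_-}(\beta g_a)+M\psi_{t_-}(\beta(2-g))
+\psi_{t_-}(2\beta)+4e^{-c_0d}\le e^{-d\iota'+o(d)} .
\]

For memory $b$, number the random memories $1,\dots,M$ and put
$C_j=\min\{1,e^{\beta(x_j-x_b)^\top V^\top x_b}\}$. In~\eqref{eq:exact}, drop
the first term and keep only the random memories in the numerator. Replacing
$\xi_b^*$ by $x_b$ changes each exponent by at most $1$. Thus
\[
\beta\,\Ex R_b(T)\ge\Ex_V\log\Big(1+e^{-1}\sum_{j=1}^MC_j\Big)-2e^{-L_b}.
\]
Given $V$, the $C_j$ are independent copies of
$\min\{1,\exp(-T\beta g+\sqrt{1-T^2}\,\sigma(\beta g)U)\}$. Let $\bar C$ be
their conditional mean. We have $\log(1+x)\ge1-e^{-x}$ for $x\ge0$, and
$e^{-x/e}\le1-x/4$ for $0\le x\le1$. Averaging over the memories gives
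\[
\Ex_X\log\Big(1+e^{-1}\sum_jC_j\Big)\ge1-(1-\bar C/4)^M
\ge\tfrac15\min\{1,M\bar C\}.
\]
If $0\le T\le t_+$, restricting to $U\ge0$ shows that $\bar C$ is at least half
of its value at $T=t_+$. By~\eqref{eq:laplace}, the last display is then at
least $e^{-d\iota+o(d)}$. The term $2e^{-L_b}$ is negligible, because
$\iota<I_{t_-}(g_a)<\lambda g_b$. Some realization of the memories therefore
satisfies $\Ex R_b(T)\ge e^{-d\iota+o(d)}>\Ex R_a(T)$.
\end{proof}

\subsection{Necessity of the criterion and optimality of the gap}

\paragraph{Part (i).}
Suppose that $I_t(g_b+\alpha/\lambda)-\alpha<I_t(g_a)$. The continuous function
$\alpha'\mapsto I_t(g_b+\alpha'/\lambda)-\alpha'$ exceeds $I_t(g_a)$ at
$\alpha'=0$. It therefore takes a value in $(0,I_t(g_a))$ at some
$\alpha'\in(0,\alpha)$. Apply Lemma~\ref{lem:rev} with this $\alpha'$, with
$t_-=t_+=t$, and with $c_0$ large. Condition~\eqref{eq:rev} holds because
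$I_t(2-g)>I_t(g)$.

\paragraph{Part (ii).}
Choose $\kappa'$ with $\kappa<\kappa'<1/\theta(t)-1$. By continuity, there are
$0<t_-<t<t_+<1$ such that
\[
(2+\kappa')\,\theta(t_+)-1<\theta(t_-).
\]
Both shifts satisfy the probability assumptions of Lemma~\ref{lem:rev} for
some $c_0>0$. For the Gaussian shift, this follows from Lemma~\ref{lem:gauss}
and~\eqref{eq:conc}. Take $g_a=h$, $g_b=(1+\kappa')h$ and $\alpha'=\lambda h$,
so that $g=(2+\kappa')h$. By~\eqref{eq:slope}, $\iota<I_{t_-}(g_a)$ for small
$h$. As $h\to0$, we have $\iota\to0$, while the other two terms of the minimum
in~\eqref{eq:rev} stay bounded away from zero. The lemma therefore applies.
The resulting memory sets have $L_b-L_a=(\kappa'+o(1))\log N$, and $a$ is
admissible for large $d$ when $h<1/2$. This proves
Theorem~\ref{thm:load}.\hfill$\square$

\end{document}
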